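\documentclass{siamltex}
\usepackage{amsmath}

\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\Yperp}{Y_{\!\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\def\by{\hbox{-by-}}

\title{Stiefel and Grassmann Geodesics\\by Direct Comparison of Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edelman, Arias, and Smith showed that a geodesic of the canonical metric
on the Stiefel manifold can be computed from a $p\by p$ linear
differential equation, or from a $2p\by2p$ matrix exponential. We prove
their theorem directly from the definition of a geodesic as a locally
shortest curve. A competing curve is viewed from a rotating frame, one
square is expanded, and the Cauchy--Schwarz inequality shows that the
competitor is longer. No geodesic equation, connection, or theorem on
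quotient spaces is used. The same inequality gives the Grassmann
geodesics, and a small refinement gives an explicit interval on which
geodesics of either manifold are shortest.
\end{abstract}

\begin{keywords}
Stiefel manifold, Grassmann manifold, canonical metric, geodesic,
orthogonality constraints, matrix exponential, principal angles
\end{keywords}

\begin{AMS}
53C22, 65F60, 15B10
\end{AMS}

\section{Introduction}

An optimization method for $n\by p$ matrices with $Y^TY=I$ needs a way to
move without leaving the constraint. Edelman, Arias, and Smith \cite{EAS}
showed that one can afford to move along geodesics. Their main theorem
\cite[Theorem~2.1 and Corollary~2.2]{EAS} expresses the geodesics of the
canonical metric on the Stiefel manifold by formulas that cost $O(np^2)$
operations. Their Grassmann geodesics are a special case of the same
formulas.

The result has an algebraic part and a geometric part. The algebraic part
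reduces an $n\by n$ exponential to a small one. The geometric part says
that the resulting curves really are the geodesics, and this is where the
work lies. The proofs known to us obtain it from the theory of Riemannian
quotients or from Lagrange's or Hamilton's equations. In this paper we
prove both parts, and the geometric one comes from comparing the lengths
of two curves.

The paper offers the following.
\begin{enumerate}
\item A proof of the full theorem, for all $1\le p\le n$ and tangents of
any rank. Its only tools are linear differential equations, the
Cauchy--Schwarz inequality, and, to show that there are no other
geodesics, the inverse function theorem.
\item Short derivations of the other two theorems of \cite{EAS}, on
geodesics and parallel translation in the Grassmann manifold.
\item As a by-product, a spectral norm test that a geodesic is globally
shortest, and the formula for the distance between two subspaces.
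\end{enumerate}

The proof of the main theorem is contained in \S\ref{sec:stiefel}. The
Grassmann manifold is treated in \S\ref{sec:grass}, and the by-products
in \S\ref{sec:range} and \S\ref{sec:angles}. Earlier work is easier to
compare once the argument is in view, so we discuss it, and credit the
ideas that we borrow, in \S\ref{sec:earlier}.

\section{The Stiefel Manifold}
\label{sec:stiefel}

We write $\ip{X_1}{X_2}=\tr X_1^TX_2$, with $\|\cdot\|$ for the Frobenius
norm and $\|\cdot\|_2$ for the spectral norm. Curves are continuous and
piecewise $C^1$. As usual, a curve whose length is measured is either
constant or has nonvanishing velocity, so that it can be traced at
constant speed. A {\em geodesic\/} is a $C^1$ curve of constant speed that
is locally shortest: every time has a neighborhood in which each arc is a
shortest curve between its endpoints.

\subsection{Tangents and Their Generators}

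The Stiefel manifold $V_{n,p}$ consists of the real $n\by p$ matrices $Y$
with $Y^TY=I$. A tangent at $Y$ is an $n\by p$ matrix $H$ for which $Y^TH$
is skew-symmetric. Put
\[
A=Y^TH,\qquad K=(I-YY^T)H,\qquad C=K^TK,
\]
so that $H=YA+K$ and $Y^TK=0$. The canonical metric is
\[
g_c(H,H)=\tr H^T(I-\half YY^T)H=\half\|A\|^2+\|K\|^2 .
\]
Complete $Y$ to an orthogonal matrix $(Y\ \Yperp)$ and let $B=\Yperp^TH$.
We call the skew-symmetric matrix
\begin{equation}\label{eq:W}
W=W(Y,H)=YAY^T+KY^T-YK^T
=(Y\ \Yperp)\mat{A&-B^T\\B&0}(Y\ \Yperp)^T
\end{equation}
the {\em generator\/} of $H$. It is linear in $H$, and
$W(GY,GH)=GWG^T$ for orthogonal $G$. From the block form,
\begin{gather}
WY=H,\qquad \|W\|^2=2g_c(H,H),\label{eq:iso}\\
\ip WD=0\quad\hbox{for every orthogonal $D$ with $DY=Y$.}\label{eq:perp}
\end{gather}
For (\ref{eq:perp}), note that in the basis $(Y\ \Yperp)$ such a $D$ is
block diagonal with first block $I$, so that $\ip WD=\tr A^T=0$.

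\subsection{An Inequality in a Rotating Frame}

\begin{lemma}\label{lem:key}
Let $W$ be skew-symmetric with $\|W\|_2<1/2$. Let $G(t)$, $0\le t\le1$, be
a piecewise $C^1$ path of orthogonal matrices with $G(0)=I$ and
$\ip{W}{e^{-W}G(1)}=0$. Then
\[
\int_0^1\|\dot G\|^2\,dt\ge\|W\|^2,
\]
with equality only for $G(t)=e^{tW}$.
\end{lemma}

{\em Proof}. Write $G=e^{tW}D$. Since $e^{tW}$ and $D$ are orthogonal,
\[
\|\dot G\|^2=\|WD+\dot D\|^2=\|W\|^2+\|\dot D\|^2+2\ip{WD}{\dot D}.
\]
By hypothesis $\int_0^1\ip W{\dot D}\,dt=\ip W{D(1)}-\ip WI=0$. Therefore
\begin{equation}\label{eq:excess}
\int_0^1\|\dot G\|^2\,dt-\|W\|^2
=\int_0^1\Bigl(\|\dot D\|^2+2\ip{W(D-I)}{\dot D}\Bigr)\,dt .
\end{equation}
Let $\delta^2=\int_0^1\|\dot D\|^2\,dt$. By Cauchy--Schwarz,
$\|D(t)-I\|\le\int_0^1\|\dot D\|\,ds\le\delta$. Hence (\ref{eq:excess}) is
at least $(1-2\|W\|_2)\,\delta^2$, which is positive unless $D\equiv I$.
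\qquad\endproof

\subsection{Geodesics (Stiefel)}

\begin{theorem}\label{th:main}
Let $H$ be tangent to $V_{n,p}$ at $Y$. There is exactly one geodesic of
the canonical metric with $Y(0)=Y$ and $\dot Y(0)=H$, namely
\begin{equation}\label{eq:geo}
Y(t)=e^{tW}Y=(Y\ \Yperp)\,\exp t\mat{A&-B^T\\B&0}\mat{I_p\\0}.
\end{equation}
Moreover,
\begin{equation}\label{eq:small}
Y(t)=YM(t)+K\int_0^tM(s)\,ds,
\end{equation}
where the $p\by p$ matrix $M(t)$ solves
\begin{equation}\label{eq:ode}
\ddot M-A\dot M+CM=0,\qquad M(0)=I_p,\quad \dot M(0)=A .
\end{equation}
\end{theorem}

{\em Proof}. {\em Step 1: the curve is a geodesic.} The velocity
$e^{tW}H$ of $Y(t)=e^{tW}Y$ has generator $e^{tW}We^{-tW}=W$ at every
time, so the speed is constantly $\|W\|/\sqrt2$. We claim that
\begin{quote}
$(*)$\quad if $\|W\|_2<1/2$, then $e^{tW}Y$ is the only shortest curve of
constant speed on $[0,1]$ from $Y$ to $e^WY$.
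\end{quote}
Let $Z(t)$ be a curve on $[0,1]$ with these endpoints and with constant
speed, hence length, $\ell$. Put $\Omega(t)=W(Z,\dot Z)$ and solve the
linear equation
\begin{equation}\label{eq:lift}
\dot G=\Omega G,\qquad G(0)=I .
\end{equation}
Then $G$ is orthogonal because $\Omega$ is skew-symmetric. By
(\ref{eq:iso}), $\dot Z=\Omega Z$, so $Z=GY$, and
$\|\dot G\|^2=\|\Omega\|^2=2\ell^2$. The matrix $e^{-W}G(1)$ fixes $Y$, so
by (\ref{eq:perp}) Lemma~\ref{lem:key} applies. It gives
$2\ell^2\ge\|W\|^2$, with equality only for $Z(t)=e^{tW}Y$. This proves
$(*)$. For arbitrary $W$, an arc of $Y(t)$ of duration $h$, rescaled to
$[0,1]$, is a curve of the same kind with generator $hW$. Thus all
sufficiently short arcs are shortest.

{\em Step 2: there are no others.} Let $Z(t)$ be a geodesic and
$Z_0=Z(t_0)$. The map $\Delta\mapsto e^{W(Z_0,\Delta)}Z_0$, from the
tangent space at $Z_0$ into $V_{n,p}$, has the identity as its derivative
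at $0$. By the inverse function theorem, for small $h$ of either sign,
$Z(t_0+h)=e^{W_0}Z_0$ with a generator $W_0$ at $Z_0$ of spectral norm
less than $1/2$. By $(*)$, $Z(t_0+sh)=e^{sW_0}Z_0$ for $0\le s\le1$. So
$W(Z,\dot Z)$ is constant on each side of $t_0$, including $t_0$ itself.
It is therefore locally constant, hence constant, and $\dot Z=WZ$.

{\em Step 3: the small formula.} Let $L(t)=\int_0^tM(s)\,ds$. Integrating
(\ref{eq:ode}) once gives $\dot M=AM-CL$. By (\ref{eq:W}), $WY=YA+K$ and
$WK=-YC$. Therefore
\[
\frac d{dt}(YM+KL)=Y(AM-CL)+KM=W(YM+KL).
\]
Since $YM+KL$ equals $Y$ at $t=0$, it equals $e^{tW}Y$.
\qquad\endproof

\begin{corollary}\label{cor:qr}
Let $K=QR$, where $Q$ is $n\by p$ with $Q^TQ=I$. Then the geodesic is
$Y(t)=YM(t)+QN(t)$, where
\begin{equation}\label{eq:2p}
\mat{M(t)\\N(t)}=\exp t\mat{A&-R^T\\R&0}\mat{I_p\\0}.
\end{equation}
\end{corollary}

{\em Proof}. Put $N=RL$. Then $KL=QN$ and $N(0)=0$. Since $C=R^TR$, we
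have $\dot M=AM-R^TN$ and $\dot N=RM$.
\qquad\endproof

We have not assumed that $Y^TQ=0$. That condition may fail when $K$ is
rank deficient, and it must fail when $2p>n$.

\section{The Grassmann Manifold}
\label{sec:grass}

A point of the Grassmann manifold $G_{n,p}$ is the column span $[Y]$ of
some $Y\in V_{n,p}$. A tangent is represented by an $H$ with $Y^TH=0$, and
its canonical length is $\|H\|$. We identify $[Y]$ with the projector
$P=YY^T$ and $H$ with $\dot P=HY^T+YH^T$. In the basis $(Y\ \Yperp)$,
\begin{equation}\label{eq:blocks}
P=\mat{I&0\\0&0},\qquad \dot P=\mat{0&B^T\\B&0},\qquad
W=\mat{0&-B^T\\B&0}=\dot PP-P\dot P .
\end{equation}
Thus the generator depends only on $P$ and $\dot P$, and the metric is
half the Euclidean metric on projectors.

\subsection{Geodesics (Grassmann)}

\begin{theorem}\label{th:grass}
Let $Y^TH=0$, and let $H=U\Sigma V^T$ be a compact singular value
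decomposition. The geodesic of $G_{n,p}$ leaving $[Y]$ with velocity $H$
is $[Y(t)]$, where
\begin{equation}\label{eq:cs}
Y(t)=e^{tW}Y=(YV\cos\Sigma t+U\sin\Sigma t)V^T .
\end{equation}
\end{theorem}

{\em Proof}. By (\ref{eq:blocks}), the analogues of (\ref{eq:iso}) and
(\ref{eq:perp}) hold: $WP-PW=\dot P$, $\|W\|^2=2\|H\|^2$, and $\ip WD=0$
whenever $D$ is orthogonal and $DPD^T=P$, since such a $D$ is block
diagonal. Steps 1 and 2 above now apply with the action $P\mapsto GPG^T$
in place of $Y\mapsto GY$. In particular, a competing curve of projectors
$Z(t)$ satisfies $\dot Z=\Omega Z-Z\Omega$, so that (\ref{eq:lift}) gives
$Z=GPG^T$. Hence the geodesic is $[e^{tW}Y]$. Finally $A=0$, $K=H$, and
$C=V\Sigma^2V^T$, so $M(t)=V\cos(\Sigma t)V^T$ and (\ref{eq:small})
becomes (\ref{eq:cs}).
\qquad\endproof

\subsection{Parallel Translation (Grassmann)}

On a submanifold of Euclidean space, a tangent field along a curve is
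parallel when its derivative is orthogonal to the tangent space. A
constant factor in the metric does not affect this notion.

\begin{theorem}\label{th:transport}
If $Y^T\Delta=0$, the parallel translate of $\Delta$ along
{\rm(\ref{eq:cs})} is
\[
\tau\Delta(t)=e^{tW}\Delta
=\bigl((-YV\sin\Sigma t+U\cos\Sigma t)U^T+I-UU^T\bigr)\Delta .
\]
\end{theorem}

{\em Proof}. Let $S=\Delta Y^T+Y\Delta^T$. The tangent $e^{tW}\Delta$ at
$Y(t)$ corresponds to $e^{tW}Se^{-tW}$, whose derivative is
$e^{tW}(WS-SW)e^{-tW}$. Both $W$ and $S$ have zero diagonal blocks, so
$WS-SW$ is block diagonal and is orthogonal to all tangents at $P$.
Conjugating by $e^{tW}$ shows that the field is parallel. For the explicit
formula, $W\Delta=-YH^T\Delta$ gives
\[
\frac d{dt}e^{tW}\Delta=-Y(t)H^T\Delta
=-(YV\cos\Sigma t+U\sin\Sigma t)\Sigma U^T\Delta,
\]
and we integrate from $0$ to $t$.
\qquad\endproof

\section{Consequences and Earlier Work}

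\subsection{How Long a Geodesic Stays Shortest}
\label{sec:range}

Any positive constant in Lemma~\ref{lem:key} would have proved the main
theorem. A better one comes from completing the square in
(\ref{eq:excess}).

\begin{proposition}\label{prop:range}
On either manifold, the geodesic with generator $W$ is shortest on $[0,1]$
if $\|W\|_2\le\pi/2$. If $\|W\|_2<\pi/2$, it is the only shortest curve of
constant speed between its endpoints.
\end{proposition}

{\em Proof}. Let $\omega=\|W\|_2<\pi/2$. In the proof of
Lemma~\ref{lem:key} put $X=e^{tW}(D-I)$, and let
$\varphi(t)=\omega\tan\bigl(\omega(1-t)\bigr)$, so that
$\dot\varphi=-\omega^2-\varphi^2$. The integrand on the right of
(\ref{eq:excess}) equals
\[
\|\dot X\|^2-\|WX\|^2\ \ge\ \|\dot X\|^2-\omega^2\|X\|^2
=\|\dot X-\varphi X\|^2+\frac d{dt}\bigl(\varphi\|X\|^2\bigr).
\]
The last term integrates to zero because $X(0)=0$ and $\varphi(1)=0$. So
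(\ref{eq:excess}) is nonnegative. It vanishes only if $\dot X=\varphi X$,
which forces $X\equiv0$. Thus Lemma~\ref{lem:key}, and with it $(*)$,
holds with $\pi/2$ in place of $1/2$.

If $\omega=\pi/2$, let $v$ be the speed. For $s<1$ the arc on $[0,s]$ is
shortest, so by the triangle inequality the endpoints of the whole arc are
at distance at least $sv-(1-s)v$. Let $s\to1$.
\qquad\endproof

The constant is sharp on $G_{2,1}$, the lines in a plane. We do not claim
that it is sharp for the Stiefel manifold.

The test is inexpensive. Because $B^TB=R^TR$, the matrices $B$ and $R$
share their nonzero singular values and the corresponding right singular
vectors. Hence $\|W\|_2$ is the spectral norm of the $2p\by2p$
skew-symmetric matrix in (\ref{eq:2p}). The Stiefel geodesic between two
given points has in general no closed form \cite{WL} and is found by
iteration; the test can certify that the geodesic so found is shortest.

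\subsection{Principal Angles}
\label{sec:angles}

Given two subspaces, use the singular value decomposition to choose
orthonormal bases with $Y_1^TY_2=\cos\Theta$, where $\Theta$ is the
diagonal matrix of principal angles $\theta_i\in[0,\pi/2]$. The matrix
$Y_2-Y_1\cos\Theta$ is orthogonal to $Y_1$ and has Gram matrix
$\sin^2\Theta$, so it equals $U\sin\Theta$ with $U^TU=I$. Then $H=U\Theta$
is a Grassmann tangent at $Y_1$, and the geodesic (\ref{eq:cs}) reaches
$Y_2$ at $t=1$. Since $\|W\|_2=\max\theta_i\le\pi/2$,
Proposition~\ref{prop:range} gives
\[
d([Y_1],[Y_2])=\Bigl(\sum_{i=1}^p\theta_i^2\Bigr)^{1/2}.
\]
This is the formula of Wong \cite{Wong}, which is quoted in \cite{EAS}.

\subsection{Earlier Proofs}
\label{sec:earlier}

Theorems~\ref{th:main}, \ref{th:grass}, and \ref{th:transport} and
Corollary~\ref{cor:qr} are due to Edelman, Arias, and Smith. We know of
three earlier routes to the geometric part.

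{\em Quotient spaces.} In \cite{EAS} the geodesics of the orthogonal group
are found from the variational condition that the acceleration be normal.
They are passed to the quotient by the theorem that horizontal geodesics
project to geodesics, for which the reader is sent to texts such as
\cite{KN}. A reader who grants both results has (\ref{eq:geo}) at once.
Our Lemma~\ref{lem:key} and Step 1 do the work of both, and also of the
Gauss lemma, by which one usually shows that solutions of the geodesic
equation are locally shortest.

{\em Equations of motion.} A nonlinear geodesic equation is stated in
\cite{EAS}, with its derivation omitted, and (\ref{eq:geo}) is checked by
substitution. H\"uper, Markina, and Silva Leite \cite{HMS} derive and
solve the equation for a one-parameter family of metrics. Nguyen
\cite{Nguyen} starts from their equation and obtains the small formulas
for the whole family. Fedorov and Jovanovi\'c \cite[\S3]{FJ} use
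constrained Hamiltonian equations, in which the generator (\ref{eq:W}) is
the conserved momentum. These approaches cover more metrics than ours, but
each must first derive an equation of motion.

{\em Convexity.} The closest work is that of Andruchow, Larotonda, and
Recht \cite{ALR}, who compare lengths in homogeneous spaces of unitary
groups with Schatten norms. They lift a competing curve by the classical
equation (\ref{eq:lift}), as we do. They then use the minimality of
one-parameter groups and a convexity theorem for the distance, proved by
differentiating the matrix logarithm. Larotonda \cite{Lar} treats general
unitarily invariant norms, using convexity in a spectral ball of radius
$\pi/2$. In view of these works we claim no priority for
Proposition~\ref{prop:range} as a statement.

What we have not found elsewhere is the use of (\ref{eq:perp}) and
(\ref{eq:excess}) in place of these tools. The matrix $W$ is orthogonal
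not just to the tangent space of the group fixing $Y$, but to every matrix
in that group. This makes the linear term in the comparison vanish
exactly, and a crude estimate handles what remains.

The other ingredients are borrowed. Step 3 is a rearrangement of the
computation in \cite{EAS}, and is close to one credited there to Lippert.
For projectors, the lift (\ref{eq:lift}) goes back to Kato \cite{Kato},
and parallel translation by conjugation is well known; see \cite{BZA}. The
function $\varphi$ in \S\ref{sec:range} comes from the classical proof of
a Wirtinger inequality \cite[Chap.~VII]{HLP}.

\section{Conclusions}

The geodesic formulas for orthogonality constraints follow from the block
form of one skew-symmetric matrix and the expansion of one square. The
argument starts from the definition of a geodesic, and it covers the
Stiefel and Grassmann manifolds in the same way. It does not address
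parallel translation on the Stiefel manifold, which was posed as an open
question in \cite{EAS}; see Nguyen and Sommer \cite{NS} for progress on
that problem.

\end{document}
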